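# A POLYNOMIAL-TIME THRESHOLD FOR BLIND SEPARATION OF SPARSE AND DEPENDENT SOURCE SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Naanaa proved that nonnegative sources with enough zeros appear in a finite list, with one candidate for each facet of the data cone. The list can be exponentially long, and the sources are selected from it heuristically.

We obtain exact separation in polynomial time, without nonnegativity, for sources with a sparse random activity pattern. The amplitudes have unrestricted dynamic range and may be chosen by an adversary *after* the pattern is drawn. They need only satisfy two conditions that count the zeros of linear combinations of the sources. For large $n$, consider $n$ sources, $m\ge n^4$ noiseless samples and a Bernoulli pattern of density $\theta$. For each fixed $0<\gamma\le1/4$, separation takes polynomial time if $\theta\le n^{-1/2-\gamma}$. If $n^{-1/2+\gamma}\le\theta\le1/6$, no polynomial-time algorithm exists unless NP = RP, even for nonnegative sources.

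## 1. INTRODUCTION

Blind source separation (BSS) asks for $n$ signals of which only mixtures are observed. In the linear noiseless model,

$$X=AS, \tag{1}$$

where the $n\times m$ matrix $X$ is given, the mixing matrix $A$ is nonsingular, and the rows of $S$ are the sources. These can be determined only up to order and scale.

When the sources are dependent, their zeros can take over the role of independence. Naanaa [1, Theorem 7] assumes that $S$ is nonnegative and of full rank, and that the samples where any one source vanishes span a hyperplane. He proves that the rows of $S$ are among those of $X^{*T}X$, where $X^*$ holds the extreme directions of the dual data cone. His bound for computing $X^*$ is $O(m^{\lfloor n/2\rfloor})$, and the final selection has no guarantee. He also suggests an extension to real-valued sources.

Later facet methods [4, 5] choose the facets containing the most samples, by enumeration or integer programming. Polynomial time is known when pure samples exist [2, 3], or when suitable faces contain a sample lying inside the hull of other samples [6]. The sufficiently scattered condition gives uniqueness through a nonconvex program [7, 8].

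For real-valued sparse sources, Spielman, Wang and Wright [9] treat Bernoulli patterns of density $O(n^{-1/2})$ with independent symmetric amplitudes. Constant density is reached in [10] with Gaussian amplitudes. The results of [11, 12] allow some dependence, but keep moment or randomness assumptions on the amplitudes. With no such assumption, the closest published guarantee we know is that of Hardt and Moitra [13]. For data in general position, it finds a source of density below $1/n$. Repeated random sampling extends this to density $O(\log n/n)$.

This paper raises that density to $n^{-1/2-\gamma}$ for random patterns, and shows that the exponent $1/2$ is optimal. Under Hypotheses 1–3 below, with $n$ large and $m\ge n^4$, the results are as follows.

- Lists of polynomial size replace the list of [1], and all sources are recovered exactly by a deterministic polynomial-time algorithm (Theorems 9 and 10). The activities of different sources may be dependent.
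- For Bernoulli patterns, a randomized version also lets the adversary erase entries, as long as Hypotheses 2 and 3 still hold (Theorem 11).
- At densities from $n^{-1/2+\gamma}$ to $1/6$, the same problem is NP-hard under randomized reductions (Theorem 12). Hence constant-density guarantees such as [10] do not extend to this model unless NP = RP.

We drop the sign condition of [1], but we assume more about the zeros. Some further assumption is unavoidable, since the hypotheses of [1, Theorem 7] do not determine $S$.

Section 2 collects the tools. Section 3 develops the method, and section 4 gives the algorithm. Section 5 discusses its range and proves the hardness result. Section 6 concludes.

## 2. ELEMENTS FROM LINEAR ALGEBRA AND PROBABILITY

### 2.1 Notation

The rows of $S$ are denoted $s_i$, and the columns of $S$ and $X$ are $s^j$ and $x^j$. Signals are vectors of $\mathbb R^m$. We write $h|_J$ for the restriction of $h$ to $J$, $\|h\|_0$ for its number of nonzero entries, and $a_+=\max(a,0)$. The symbol $\preceq$ is the positive semidefinite order. Logarithms are natural, and running times count bit operations.

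### 2.2 Principal submatrices

Let $N$ be positive definite. We write $N_G$ for its principal submatrix on an index set $G$, and $N[G]$ for $(N_G)^{-1}$ padded with zeros. Empty determinants equal 1.

**Properties 1**

(i) *If $s$ is supported in $G$, then $(y^Ts)^2\le (y^TN[G]y)(s^TNs)$. Moreover, $0\preceq N[G]\preceq N^{-1}$.*

(ii) *$\det (N+uu^T)_G=(1+u^TN[G]u)\det N_G$.*

(iii) *$\det N_G\le\prod_{l\in G}N_{ll}$.*

### 2.3 Random sets

**Properties 2**

(i) *(Chernoff) If $Z$ is a sum of independent $0/1$ variables and $\mathbb EZ\le\mu$, then $\Pr(Z>\frac32\mu+x)\le e^{-x/2}$.*

(ii) *[19, Theorem 6.2.1] For $M\ge \ell\ge2$, any $M$ real polynomials of degree at most $d$ in $\ell$ variables have at most $(50dM/\ell)^\ell$ sign patterns.*

(iii) *[20] Take $m$ independent, identically distributed vectors in $\mathbb R^n$. With probability $1-o(1)$, the empirical and true measures of every hyperplane differ by $O(\sqrt{n\log m/m})$.*

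## 3. METHOD

**Problem 1** *Given a rational matrix $X=AS$ with $A$ nonsingular, find the rows of $S$ up to order and scale.*

Fix $0<\gamma\le1/4$. Throughout, $n$ is sufficiently large in terms of $\gamma$, and $m\ge n^4$. Put

$$\nu=mn^{-1-\gamma},\qquad \sigma=mn^{-1-2\gamma}.$$

Let $I_j$ be the set of sources that are nonzero in sample $j$, and let $E_i=\{j:i\in I_j\}$. The family $(I_j)$ is the *pattern*.

**Hypothesis 1** *The $I_j$ are independent copies of a random set $I$ such that, for all $i$,*

$$\Pr(i\in I)\le k/n,\qquad \Pr(i\in I\mid I\setminus\{i\})\le\theta,$$

*where $k\ge1$ and $\theta k\le n^{-2\gamma}$.*

A Bernoulli pattern, whose entries are active independently with probability $\theta\le n^{-1/2-\gamma}$, qualifies with $k=\max(1,\theta n)$. The amplitudes are chosen once the pattern is known, subject to two conditions. The first is a counting form of linear independence.

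**Hypothesis 2** *$\|y^TS\|_0\ge\nu\|y\|_0$ for all $y\in\mathbb R^n$.*

The second distinguishes sources from mixtures. Call sample $j$ a *cancellation* of $y$ if $y^Ts^j=0$ although $y_is_i(j)\neq0$ for some $i$.

**Hypothesis 3** *One of the following holds.*

(a) *General position: every $y$ has fewer than $n$ cancellations.*

(b) *Maximal sparsity: $\|y^TS\|_0>\max_i\|s_i\|_0$ whenever $\|y\|_0\ge2$.*

The algorithm knows $\gamma$, $k$ and which alternative holds, but not the law of $I$. We use the parameters

$$\eta=10^{-4},\quad p=\lceil7/\gamma\rceil,\quad q=\lceil4/\gamma\rceil,\quad r=64(p+1)/\eta,\quad\lambda=\theta n^{\gamma/2}.$$

The randomness of the pattern enters only through the next lemma.

**Lemma 3** *With probability at least $1-2^{-n}$, the following hold.*

(i) *$|E_i|\le2km/n$ and $|E_i\cap E_l|\le2\sigma$ for all $i\ne l$.*

(ii) *For every set $T$ of sources, at most $mn^{-5/2}$ samples have $|I_j\cap T|>p+\lambda|T|$.*

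(iii) *For every set $K$ of sources, every $i\notin K$ and every positive definite $N$ indexed by $K$, the sets $F_j=I_j\cap K$ satisfy*

$$\sum_{j\in E_i}N[I_j\cap K]\preceq5\theta\sum_{j=1}^mN[F_j]+\sigma N^{-1}. \tag{2}$$

**Proof:** The expectations in (i) are at most $km/n$ and $\sigma$, and $\sigma\ge n^{5/2}$. So (i) follows from property 2-(i).

For (ii), any $a$ given sources are all active with probability at most $\theta^a$. With $a=\lceil p+\lambda|T|\rceil$,

$$\Pr(|I\cap T|\ge a)\le(e\theta|T|/a)^a\le(en^{-\gamma/2})^p\le n^{-3}.$$

By property 2-(i), (ii) fails for a given $T$ with probability at most $\exp(-n^{3/2}/4)$. There are $2^n$ sets $T$.

For (iii), fix $K$ and $i$. Call *range* a family of the form $\{G\subseteq K:y^TN[G]y>t\}$. Membership of $G$ is decided by the sign of $y_G^T\operatorname{adj}(N_G)y_G-t\det N_G$. This polynomial has degree at most $n+1$ in at most $n^2$ variables $(N,y,t)$. By property 2-(ii), ranges cut out at most $m^{n^2}$ subfamilies from any $2m$ given sets.

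For a range $\mathcal R$, let $b$ count the $j$ with $I_j\cap K\in\mathcal R$, and let $a$ count those among them that lie in $E_i$. Given all the sets $I_j\cap K$, the events $j\in E_i$ are independent and have probability at most $\theta$. Hence

$$a\le\tfrac32\theta b+\sigma/2 \tag{3}$$

for all ranges, except with probability $m^{n^2}e^{-\sigma/4}$. Since $n^2\log m=o(\sigma)$, a union bound covers all $K$ and $i$. Finally, normalize $y^TN^{-1}y=1$, so that $0\le y^TN[G]y\le1$. Integrating (3) over $t\in[0,1]$ gives (2). ∎

From now on the pattern is fixed and satisfies lemma 3. The matrix $S$ is any matrix with this pattern that satisfies Hypotheses 2 and 3.

**Lemma 4** *The columns of $S$ in which a given source vanishes have rank $n-1$. Moreover, suppose that some sources are known, and that a list of nonzero vectors of the row space of $X$ contains a multiple of an unknown source. Then an unknown source can be selected from the list in polynomial time.*

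**Proof:** Assume 3(b). A smaller rank would give a $y$ with $\|y\|_0\ge2$ such that $y^TS$ is supported within the support of a source, which is excluded. For the selection, take the sparsest listed vector not proportional to a known source. It has at most $\max_i\|s_i\|_0$ nonzero entries, so it is a multiple of a source.

Assume 3(a). Remove at most $n^2$ samples from the zero set of $s_i$, and suppose that $y^TS$ vanishes on the rest. If $y_l\ne0$ for some $l\neq i$, then $y$ has at least $\nu-2\sigma-n^2\ge n$ cancellations. So the remaining columns have rank $n-1$.

We can therefore greedily extract $n$ disjoint sets of $n-1$ independent columns of $X$ from the zero set of a source. This is impossible for $y^TS$ with $\|y\|_0\ge2$. Indeed, its zeros that are not cancellations have rank at most $n-2$, so each set would contain a cancellation. This gives a test for sources. ∎

In particular, each source is determined by $n-1$ columns of $X$. We normalize the sources as primitive integer vectors, so that $S$ and $A$ have polynomial bit size.

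The sources will be found one at a time. Let $K$ index those already known, and let $S_K$ be their matrix, with columns $z^j$. The main difficulty is that a combination of known sources can be arbitrarily close to an unknown source. We remove it by rescaling the samples. Choose rational numbers

$$\beta\in[\nu/4,\nu/3],\qquad\alpha\in\Big[\frac{\beta n}{4km},\frac{\beta n}{2km}\Big],$$

and put $\tau=16/\beta$ and $\varepsilon=320\sigma/\beta$. Both $\sigma\tau$ and $\varepsilon$ are $O(n^{-\gamma})$.

**Lemma 5** *From $X$ and $S_K$ one can compute in polynomial time a positive rational diagonal matrix $D$ with the following properties. Let $L$ and $H$ be the row spaces of $XD$ and $S_KD$, and let $\Pi$ be the orthogonal projector onto $L$. Then*

(i) *$\Pi_{jj}\le\tau$ for all $j$;*

(ii) *$\|h|_{E_i}\|^2\le\varepsilon\|h\|^2$ for all $h\in H$ and all $i\notin K$.*

Part (i) is a relaxed form of the radial isotropic position of Forster and Barthe [13, 14, 15]. The principal minors added to their potential below give (ii), although the sets $E_i$ are unknown.

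**Proof:** *The iteration.* The sets $F_j=I_j\cap K$ can be read from $S_K$. We maintain matrices $N$ and $M$ of orders $|K|$ and $n$, both initially the identity. Define

$$c_j=1+z^{jT}Nz^j+x^{jT}Mx^j,$$

$$\Phi=\sum_j\log c_j-\alpha\sum_j\log\det N_{F_j}-\beta\log\det N-\beta\log\det M,$$

$$Q=\sum_j\frac{z^jz^{jT}}{c_j},\quad R=\alpha\sum_jN[F_j]+\beta N^{-1},\quad Q'=\sum_j\frac{x^jx^{jT}}{c_j},\quad R'=\beta M^{-1}.$$

We stop when $R\preceq4Q$ and $R'\preceq4Q'$.

If the first inequality fails, Gaussian elimination gives $u$ with $4u^TQu<u^TRu$. Scale it so that $1/4\le u^TN^{-1}u\le1$, and replace $N$ by $N+uu^T$. By properties 1 and the bounds $x/2\le\log(1+x)\le x$ on $[0,2]$, the change in $\Phi$ is at most

$$u^TQu-\tfrac12u^TRu\le-\tfrac14u^TRu\le-\beta/16 .$$

If the second inequality fails, update $M$ in the same way.

*A lower bound on $\Phi$.* We have $c_j=1+s^{jT}Gs^j$, where $G$ is the sum of $A^TMA$ and of $N$ padded with zeros. Put $g_l=\log(1+G_{ll})$. Each source lies in at most $2km/n$ of the sets $F_j$, so property 1-(iii) gives

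$$\Phi\ge\sum_j\log c_j-3\beta\sum_lg_l+2\beta\log|\det A|. \tag{4}$$

For $t\ge0$, let $J_t=\{j:\log c_j\le t\}$. If the basis vector $e_l$ is in the span of $\{s^j:j\in J_t\}$, then Cramer's rule gives $g_l\le t+B$, where $B$ is polynomial in the input size. Hence a generic $y$ orthogonal to that span has $y_l\ne0$ whenever $g_l>t+B$. Since $y^TS$ vanishes on $J_t$, Hypothesis 2 yields

$$m-|J_t|\ge\nu\,|\{l:g_l>t+B\}|.$$

Integration over $t\ge0$ gives $\sum_j\log c_j\ge\nu\sum_l(g_l-B)$. As $3\beta\le\nu$, (4) implies $\Phi\ge-\nu nB+2\beta\log|\det A|$. The initial value of $\Phi$ is polynomially bounded, so the number of steps has a polynomial bound $T$.

During these steps $N^{-1}$ and $M^{-1}$ have norm at most 1, while $N$ and $M$ have norm at most $3^T$. We can thus round each $u$ to a fixed polynomial number of binary places while keeping $u^TN^{-1}u\le2$ (or $u^TM^{-1}u\le2$) and a decrease of $\beta/17$. All numbers then have polynomial size.

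*The scaling.* At termination, choose powers of two $D_{jj}$ with $1/(4c_j)<D_{jj}^2\le1/c_j$. Then $XD^2X^T\succeq Q'/4\succeq\beta M^{-1}/16$, and so

$$\Pi_{jj}\le(16/\beta)\,x^{jT}Mx^j/c_j\le\tau .$$

Now let $h=y^TS_KD$. On one hand, $\|h\|^2\ge y^TQy/4\ge y^TRy/16$. On the other hand, property 1-(i) gives $h(j)^2\le(y^Tz^j)^2/c_j\le y^TN[I_j\cap K]y$. By (2) and $5\theta/\alpha\le20\sigma/\beta$, we get $\|h|_{E_i}\|^2\le(20\sigma/\beta)\,y^TRy$. This proves (ii). ∎

Assume that $d=n-|K|\ge1$. Let $P$ be the orthogonal projector onto $L\cap H^\perp$. It has rank $d$, and $P_{jj}\le\tau$. For $i\notin K$, let $f_i$ be a unit multiple of $s_iD$. By lemma 5-(ii),

$$\|f_i-Pf_i\|^2\le\varepsilon. \tag{5}$$

Put $v_i(t)=\sum_{j\in E_i}P_{jt}^2$. We show next that some unknown source is well isolated. The Gram matrix estimate adapts the argument used for design matrices in [16].

**Lemma 6** *There is an $i\notin K$ such that*

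(i) *$\|h|_{E_i}\|^2\le2\eta\|h\|^2$ for all $h\in L$ orthogonal to $f_i$;*

(ii) *$\sum_t(v_i(t)-\lambda\tau)_+\le2(p+1)$.*

**Proof:** We show that each condition fails for fewer than $d/2$ indices.

*Condition (i).* By (5), the largest eigenvalue of $P_{E_i}$ is at least $1-\varepsilon$. Suppose its second eigenvalue is below $\eta$. By lemma 5-(ii), the second eigenvalue of $\Pi_{E_i}$ is then at most $\eta+\varepsilon\le2\eta$. The form $h\mapsto\|h|_{E_i}\|^2$ on $L$ has the same nonzero eigenvalues as $\Pi_{E_i}$, with top eigenvector $f_i$. So (i) holds for this $i$.

Assume, for contradiction, that the second eigenvalue of $P_{E_i}$ is at least $\eta$ for at least $d/2$ indices $i\notin K$. Take a top unit eigenvector for every $i\notin K$, and an orthogonal second one for those indices. Extend them by zeros. This gives at most $2d$ vectors $\zeta_a$, with sources $i(a)$ and eigenvalues $\mu_a\ge\eta$, such that

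$$\sum_a\mu_a\ge(1-\varepsilon+\eta/2)d. \tag{6}$$

Let $w_a=P\zeta_a$, which equals $\mu_a\zeta_a$ on $E_{i(a)}$. If $a\ne b$ have the same source, then $\langle\zeta_a,\zeta_b\rangle=\langle w_a,w_b\rangle=0$. With $\mathcal A_j=\{a:j\in E_{i(a)}\}$, put

$$\Gamma=\sum_{a\ne b}\langle\zeta_a,\zeta_b\rangle^2,\qquad \kappa_j=\sum_{a\in\mathcal A_j}w_a(j)^2,\qquad o_j^2=\sum_{a\neq b\in\mathcal A_j}\langle w_a,w_b\rangle^2 .$$

Cauchy–Schwarz and lemma 3-(i) give $\Gamma\le2\sigma\eta^{-4}\sum_j\kappa_j^2$.

We have $w_a(j)=\langle w_a,Pe_j\rangle$ and $\|Pe_j\|^2\le\tau$. The Gram matrix of $(w_a)_{a\in\mathcal A_j}$ has norm at most $1+o_j$. Hence $\kappa_j\le\tau(1+o_j)$, which implies $\kappa_j^2\le2\tau\kappa_j+\tau^2o_j^2$.

Also $\sum_j\kappa_j\le2d$. The Gram matrix of all the $w_a$ is dominated by that of the $\zeta_a$, so its Frobenius norm is no larger. With lemma 3-(i), this gives $\sum_jo_j^2\le2\sigma(2d+\Gamma)$. Altogether,

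$$\Gamma\le\eta^{-4}\big(8\sigma\tau d+4\sigma^2\tau^2(2d+\Gamma)\big),$$

so $\Gamma=O(n^{-\gamma})d$.

Since $P$ has rank $d$, the sum $\sum_a\mu_a=\sum_a\|P\zeta_a\|^2$ is at most the sum of the $d$ largest eigenvalues of the Gram matrix of the $\zeta_a$. That sum is at most $d+\sqrt{d\Gamma}$, which contradicts (6).

*Condition (ii).* Fix $t$ with $P_{tt}>0$. The numbers $\pi_j=P_{jt}^2/P_{tt}$ form a probability vector, and $\pi_j\le P_{jj}\le\tau$. Apply lemma 3-(ii) to $T=\{i:\pi(E_i)>\lambda\}$:

$$\sum_{i\in T}\pi(E_i)=\sum_j\pi_j|I_j\cap T|\le p+\lambda|T|+\tau mn^{-3/2}\le p+1+\lambda|T|.$$

Since $v_i(t)=P_{tt}\pi(E_i)$ and $P_{tt}\le\tau$, we obtain $\sum_i(v_i(t)-\lambda\tau)_+\le(p+1)P_{tt}$. This also holds if $P_{tt}=0$. The sum over $t$ is at most $(p+1)d$, so fewer than $d/2$ indices violate (ii). ∎

An isolated source can be approximated from a bounded number of samples. The idea of combining several samples that share a source comes from [9, 17]. We combine them by the classical median of means.

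Choose a rational $\rho>0$ with $\eta n/(4km)\le\rho^2\le\eta n/(km)$, and let $T_\rho(x)=\operatorname{sign}(x)(|x|-\rho)_+$. A *seed* is a vector

$$u=\Pi\,T_\rho\big(\operatorname{median}(Pb_1/r,\ldots,Pb_{2q-1}/r)\big). \tag{7}$$

The median and $T_\rho$ act coordinatewise. Each $b_a\in\mathbb Z^m$ has at most $r$ nonzero entries, of absolute value at most $rm$. There are $m^{O(1/\gamma^2)}$ seeds.

**Lemma 7** *If $i$ is as in lemma 6, some seed satisfies $\|u-f_i\|\le5\sqrt\eta$.*

**Proof:** Write $f=f_i$ and $v=v_i$. Draw $j$ with probability $f(j)^2$ and put $\xi=Pe_j/f(j)$. Then $\mathbb E\xi=Pf$ and $\mathbb E\xi(t)^2\le v(t)$. Form $2q-1$ independent means of $r$ copies of $\xi$, and write their median as $Pf+\delta$. A deviation of the median requires a deviation of $q$ of the means. Chebyshev's inequality therefore gives

$$\Pr(\delta(t)^2>x)\le\min\{1,(4v(t)/(rx))^q\}.$$

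Integration gives $\mathbb E\delta(t)^2\le8v(t)/r$. When $v(t)>2\lambda\tau$ we have $v(t)\le2(v(t)-\lambda\tau)$. By lemma 6-(ii), the sum of $\mathbb E\delta(t)^2$ over these coordinates is at most $32(p+1)/r=\eta/2$.

For the other coordinates, integration from $\rho^2$ gives

$$\mathbb E(\delta(t)^2-\rho^2)_+\le\rho^2(8\lambda\tau/\rho^2)^q .$$

Here $\lambda\tau/\rho^2=O(\theta kn^{3\gamma/2})=O(n^{-\gamma/2})$ and $m\rho^2\le n$, so these terms sum to $o(1)$.

Thus $\sum_t(\delta(t)^2-\rho^2)_+\le2\eta$ with probability at least $1/2$. A single draw has $|f(j)|<1/m$ with probability at most $1/m$. We can therefore fix an outcome where this sum is at most $2\eta$ and all draws have $|f(j)|\ge1/m$. Coordinatewise,

$$|T_\rho(Pf+\delta)-f|\le|Pf-f|+(|\delta|-\rho)_++2\rho\mathbf 1_{E_i}.$$

By (5) and lemma 3-(i), the right side has norm at most $\sqrt\varepsilon+3\sqrt{2\eta}$.

Round each coefficient $1/f(j)$ to the nearest integer. Each mean moves by at most $\sqrt\tau$, so the thresholded median moves by at most $\sqrt{2q\tau}=o(1)$. Applying $\Pi$ gives a seed and does not increase the distance to $f$. Since $3\sqrt2<5$, the lemma follows. ∎

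A seed does not reveal the very small entries of a source. These are located by trimmed least squares, in the spirit of [18], driven by a perceptron update.

**Lemma 8** *Let $u\in L$ be rational and nonzero, and let $V=L\cap u^\perp$. Suppose that a nonzero $f\in L$ is supported in an unknown set $E$, and that $\|h|_E\|\le\|h\|/10$ for all $h\in V$. Then a nonzero multiple of $f$ can be computed in polynomial time.*

**Proof:** As $f\notin V$, we may scale $f$ to lie in $u+V$. Start from $w=0\in[0,1]^m$. In each round, put $J=\{j:w_j\le1/2\}$ and proceed as follows.

1. If some $h\in V$ has $\|h|_J\|^2<\|h\|^2/2$, put $a_j=-h(j)^2/\|h\|^2$ for all $j$.
2. Otherwise, let $g$ minimize $\|g|_J\|$ over $u+V$. If $g|_J=0$, return $g$. If not, put $a_j=g(j)^2/\|g|_J\|^2$ on $J$ and $a_j=0$ elsewhere.
3. Replace $w$ by $w+a/5$, clipped to $[0,1]^m$.

In case 1, $\langle a,\mathbf 1_E-w\rangle\ge1/4-1/100>1/5$.

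In case 2, write $g=f-h$ with $h\in V$. Then $h|_J$ is the orthogonal projection of $f|_J$ onto $V|_J$, so

$$\|h|_J\|^2=\langle f|_J,h|_J\rangle\le\|f|_J\|\,\|h|_E\|\le\tfrac{\sqrt2}{10}\|f|_J\|\,\|h|_J\|.$$

Hence $\|g|_J\|^2=\|f|_J\|^2-\|h|_J\|^2\ge49\|h|_J\|^2$. If $g|_J=0$, then $h|_J=0$, so $h=0$ and $g=f$. Otherwise, since $g=-h$ outside $E$, we get $\langle a,\mathbf 1_E-w\rangle\ge48/49-1/2>1/5$.

In both cases $\|a\|\le1$, so each update decreases $\|\mathbf 1_E-w\|^2$ by at least $1/25$. There are thus at most $25m$ updates. Each $a$ is computed from $L$, $u$ and $J$ by rational linear algebra, so all numbers have polynomial size. ∎

Run this procedure for at most $25m+1$ rounds from every nonzero seed. Multiply the returned vectors by $D^{-1}$, and call the resulting list $\mathfrak L(K)$.

**Theorem 9** *Assume that the pattern satisfies lemma 3 and that Hypotheses 2 and 3 hold. For every proper subset $K$ of the sources, $\mathfrak L(K)$ has $m^{O(1/\gamma^2)}$ members and contains a nonzero multiple of a row $s_i$ with $i\notin K$.*

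**Proof:** Take $i$ and $u$ from lemmas 6 and 7, and let $h\in L\cap u^\perp$. Then $|\langle h,f_i\rangle|=|\langle h,f_i-u\rangle|\le5\sqrt\eta\|h\|$. Write $h=\langle h,f_i\rangle f_i+h'$. Since $f_i$ is supported in $E_i$,

$$\|h|_{E_i}\|^2=\langle h,f_i\rangle^2+\|h'|_{E_i}\|^2\le27\eta\|h\|^2\le\|h\|^2/100 .$$

Lemma 8 applies with $E=E_i$. ∎

## 4. ALGORITHM

Function 1 alternates the construction of a list with the selection of one source.

**Function 1** Separate$(X)\rightarrow(A,S)$

1. $K\leftarrow\emptyset$
2. While $|K|<n$:
   - compute $D$ by lemma 5;
   - compute $\mathfrak L(K)$ by (7) and lemma 8;
   - select a new source by lemma 4 and add it to $K$.
3. $S\leftarrow S_K$ and $A\leftarrow XS^T(SS^T)^{-1}$

**Theorem 10** *Fix $0<\gamma\le1/4$. Let $n\ge n_0(\gamma)$ and $m\ge n^4$, and draw a pattern as in Hypothesis 1. With probability at least $1-2^{-n}$, the following holds simultaneously for all real $S$ with this pattern that satisfy Hypotheses 2 and 3. Given any rational $X=AS$ with $A$ nonsingular, Function 1 returns the rows of $S$ exactly, up to order and scale. It is deterministic, and its running time is $m^{O(1/\gamma^2)}$ times a polynomial in the bit size of $X$.*

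**Proof:** The event of lemma 3 depends only on the pattern. On this event, Theorem 9 and lemma 4 show by induction that each pass adds a true source. The time bound follows from lemmas 4, 5 and 8 and the number of seeds. ∎

If $S$ is nonnegative, lemma 4 shows that it meets the hypotheses of [1, Theorem 7]. Function 1 then finds the $n$ correct rows of $X^{*T}X$ without computing $X^*$.

The adversary may also be allowed to create additional zeros.

**Theorem 11** *Let $\gamma,n,m$ be as above, and let the pattern be Bernoulli with known rational density $1/n\le\theta\le n^{-1/2-\gamma}$. A randomized version of Function 1, with the same time bound, recovers every $S$ that vanishes outside the pattern and satisfies Hypotheses 2 and 3. This holds with probability at least $1-2^{1-n}$ over the pattern and the algorithm's coins.*

**Proof:** Let $I_j$ and $E_i$ refer to the pattern, and put $k=\theta n$. Equality of support and pattern was used only to read the sets $F_j$ from $S_K$. Instead, draw an independent $n\times m$ Bernoulli array of density $\theta$, and assign its rows to the sources in order of discovery. Let $F_j\subseteq K$ be given by its column $j$. Lemma 5 needs two facts about these sets: each source lies in at most $2km/n$ of them, and (2) holds. The first follows from property 2-(i).

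For the second, fix an ordered set $K$. For a range $\mathcal R$, define $a,b$ as in lemma 3, and let $b'$ count the $j$ with $F_j\in\mathcal R$. Condition on the unordered pairs $\{I_j\cap K,F_j\}$. Then $b+b'$ is fixed, and $b$ is a sum of independent $0/1$ variables with mean $(b+b')/2$. Hence $b\le\frac34(b+b')+\sigma/2$ for all ranges, except with probability $m^{n^2}e^{-\sigma/4}$.

With (3), this gives $a\le5\theta b'+\sigma$, and (2) follows by integration. A union bound covers the at most $(n+1)^n$ ordered sets $K$. ∎

## 5. RESULTS

We first describe the range of the hypotheses. For any pattern, Hypothesis 3(a) holds for all amplitudes outside a set of positive codimension. Indeed, $n$ cancellations impose $n$ independent linear equations on the amplitudes, while the direction of $y$ has only $n-1$ degrees of freedom.

In a Bernoulli pattern of density at least $1/n$, a set $T$ meets $I$ with probability at least $|T|/(2n)$. With high probability, every $T$ therefore meets at least $m|T|/(4n)$ of the $I_j$, and Hypothesis 2 follows from 3(a). So for these patterns Theorem 10 needs only general position of the amplitudes.

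Hypothesis 1 also allows strongly correlated activity. For example, divide the sources into blocks of size $n^{0.3}$, choose one block uniformly for each sample, and activate each of its members with probability $n^{-0.2}$. Then $k=n^{0.1}$ and $\theta k=n^{-0.1}$.

We now show that the density exponent cannot be improved. We use the theorem of Valiant and Vazirani [21], combined with the standard parsimonious reduction to subset sum. It says that NP = RP if a randomized polynomial-time algorithm solves, with constant probability, all subset sum instances that have exactly one solution. The encoding of subset sum by a modified moment curve follows Khachiyan [22] and Erickson [23].

**Theorem 12** *Fix $0<\gamma\le1/4$, and let $m=n^4$. Let $\theta=\theta(n)$ be rational and computable in time polynomial in $n$, with $n^{-1/2+\gamma}\le\theta\le1/6$. Suppose that a randomized polynomial-time algorithm has the following property for all large $n$. With probability at least $1/2$ over a Bernoulli pattern of density $\theta$, it solves Problem 1 with probability at least $1/2$ for every nonnegative $S$ with that pattern satisfying Hypotheses 2 and 3(b). Then NP = RP.*

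**Proof:** *A space with one sparsest vector.* Take positive integers $\omega_1,\ldots,\omega_\ell$ and a target $W$ attained by exactly one subset. We may assume that $\ell$ is large. Put $B=1+\sum_t\omega_t$. Let $a_1,\ldots,a_{2\ell}$ be the distinct integers $3^tB$ and $3^tB+\omega_t$, for $1\le t\le\ell$. Exactly one subset of them has sum $b=W+B\sum_t3^t$, and it has $\ell$ elements.

Let $\Xi$ consist of the $4\ell$ points $a_l\pm3^{-l}$. A subset of $\Xi$ has an integer sum only if it is a union of these pairs. So exactly one subset $\Xi_0$ has sum $2b$, and $|\Xi_0|=2\ell$.

Let $\mathcal P$ be the span of $1,x,\ldots,x^{2\ell-2}$ and $\varphi_0=x^{2\ell}-2bx^{2\ell-1}$. It contains $\varphi_*=\prod_{\xi\in\Xi_0}(x-\xi)$. This polynomial is positive on $\Xi\setminus\Xi_0$, because its roots come in adjacent pairs. If a nonzero member of $\mathcal P$ has $2\ell$ roots, their sum is $2b$. Hence every member that is not a multiple of $\varphi_*$ is nonzero at $2\ell+1$ or more points of $\Xi$.

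*The sources.* Put $n=\lceil\ell^{1/\gamma}\rceil$ and $w=\lceil6\log n/\theta\rceil$. Among the first $n-1$ sources, choose disjoint groups $G_g^+$ and $G_g^-$ of size $w$, for $0\le g\le2\ell-2$. Together they contain $O(\sqrt n\log n)$ sources, which is less than $\theta n-1$. Put $y^g=\mathbf 1_{G_g^+}-\mathbf 1_{G_g^-}$.

The columns are generated independently. With probability $2\theta$, column $j$ receives a uniform label $\xi_j\in\Xi$. For $\varphi\in\mathcal P$, put $\hat\varphi(j)=\varphi(\xi_j)$ on labelled columns and $\hat\varphi(j)=0$ on the others. Let $s_n=\hat\varphi_*$. Activate each other source independently with probability $\theta$. The whole pattern is then Bernoulli of density $\theta$.

In a given column, some group has no active member with probability at most $n^{-5}$. In that case, give amplitude 1 to the active sources among the first $n-1$. Otherwise, designate one active member of each group and proceed as follows.

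- Draw the amplitudes of the active sources among the first $n-1$ independently and uniformly from $\{1,\ldots,n^5\}$.
- Add an integer $C>n^6+\max_{g,\xi}|\xi|^g$ to the designated member of each $G_g^-$.
- Reset the designated member of each $G_g^+$ so that $y^{gT}s^j=\widehat{x^g}(j)$. It remains positive.

With probability $1-O(1/n)$, the identities $y^{gT}S=\widehat{x^g}$ hold in all columns. The matrix $X$ with rows $s_1,\ldots,s_{n-1},\hat\varphi_0$ then equals $AS$ with $A$ unit triangular. It can be generated without knowing $\Xi_0$.

*The hypotheses.* Let $\pi(y)=\Pr(y^Ts^j\ne0)$, and let $Y$ be the span of $e_n$ and the $y^g$. Take a member of $Y$ nearest to $y$ in Hamming distance. Let $T$ be the set of positions where they differ, and put $\Delta=|T|$. We claim that

$$\pi(y)\ge1-(1-\theta)^\Delta-O(n^{-5}). \tag{8}$$

Let $I'$ be the active set among the first $n-1$ sources. Suppose that $I'$ meets $T$ and that $y|_{I'}$ lies in the span of the $y^g|_{I'}$. Then for some $g$, the set $I'\cap(G_g^+\cup G_g^-)$ lies in a single level set of $i\mapsto y_iy^g_i$. This level set is not the largest one chosen by the nearest member of $Y$, so it omits at least $w$ members of the two groups. There are at most $n$ level sets in all, so this event has probability at most $n(1-\theta)^w\le n^{-5}$.

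If instead $y|_{I'}$ is outside that span and no group is inactive, then $y^Ts^j$ is a nonconstant affine function of the freely drawn amplitudes. It vanishes with probability at most $n^{-5}$. This proves (8).

Now let $\|y\|_0\ge2$. Up to errors $O(n^{-5})$, there are three cases.

- If $\Delta=0$, then $y^TS=\hat\varphi$ with $\varphi$ not a multiple of $\varphi_*$. So $\pi(y)\ge\theta(1+1/(2\ell))$.
- If $\Delta=1$, then $y^TS=\hat\varphi+cs_i$ with $\varphi\ne0$, $c\neq0$ and $i<n$. The two terms have independent supports. Exactly one is nonzero with probability at least $2\theta(1-\theta)\ge5\theta/3$.
- If $\Delta\ge2$, then (8) gives $\pi(y)\ge5\theta/3$.

Each source has $\pi(e_i)=\theta$. By property 2-(iii), with high probability $\|y^TS\|_0/m=\pi(y)+o(1/n)$ uniformly in $y$. Since $\theta/\ell\ge n^{-1/2}$, Hypothesis 3(b) follows.

For every $y\ne0$, we have also shown that $\pi(y)\ge\max\{\theta,\Delta/(2n)\}-O(n^{-5})$. Since $\|y\|_0\le\Delta+\theta n$, this gives $\|y^TS\|_0\ge m\|y\|_0/(4n)$. So Hypothesis 2 holds.

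The assumed algorithm therefore recovers $s_n$ with probability at least $1/4-o(1)$. With high probability every label occurs, and the labels at which $s_n$ vanishes form $\Xi_0$. Trying each returned row solves the subset sum instance. ∎

By the first paragraph of the proof of lemma 4, these hard instances satisfy all the hypotheses of [1, Theorem 7]. Their sources are the $n$ sparsest rows of $X^{*T}X$.

## 6. CONCLUSION

For sparse random activity patterns, and under two counting conditions on the amplitudes, facet enumeration and heuristic selection can be replaced by exact separation in polynomial time. Neither nonnegativity nor a statistical model of the amplitudes is needed. For Bernoulli patterns, the density exponent $1/2$ is the boundary of tractability unless NP = RP, and nonnegativity does not move it.

These results are theoretical. The constants and the degree of the running time are large, and the data are assumed noiseless. It remains open to reduce the sample size below $n^4$, to make the degree independent of $\gamma$, and to treat the densities $n^{-1/2+o(1)}$.
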